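# The Depth Limit of Distinctive-Shells

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shell theory recognizes a class by a shell centered at the class mean, and measures distinctiveness by the gap in squared distance between members and outsiders. For unit-vector data, its generative model cannot give all $M$ levels of a hierarchy a gap above $2/M$. We ask how far this can be improved if the model is dropped and the features are arbitrary unit vectors, of any dimension, shared by all classes. The answer is $(1+o(1))\sqrt{\ln M/M}$. No hierarchy of depth $M$ admits a wider gap, and an explicit, very unbalanced hierarchy attains it. More generally, we find the asymptotically exact optimum for data-sets of at most $N$ objects, whenever $M$ and $N/M$ tend to infinity. If every member must lie exactly on its shell, the optimum with unlimited data falls to $(1+o(1))\sqrt{2/M}$. For the complete $b$-ary hierarchy with equal leaves, the optimum is exactly $2b/((b-1)M)$.

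**Index Terms**—shell theory, hierarchical models, one-class learning, class means, margins, lower bounds

## 1 Introduction

A photograph of a sparrow is also a photograph of a songbird, a bird and a vertebrate. Each label can be learned in the same simple way: average its examples, and accept whatever lies close enough to the average. One feature vector must then pass all these tests, and fail the tests for every label that does not apply. How many nested labels can it serve? Would better features let it serve more?

Shell theory, due to Lin *et al.* [1], explains why such tests work. In a high dimensional hierarchical generative process, each class lies on a *distinctive-shell* around its mean, and a gap separates the shell from all outsiders. However, the levels share one budget of variance. With unit vectors and $M$ levels, some level has a gap of at most $2/M$. Lin *et al.* also note that their theory does not say how to obtain good features [1, Sec. 6.4].

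This paper determines what the best features could achieve. We keep three ingredients of shell theory:

- Classes form a hierarchy;
- Each object has one unit feature vector, shared by all classes;
- Each shell is centered at its class mean.

We then maximize the smallest gap, with no generative assumption and no restriction on dimension.

**The Widest Gap:** Over all hierarchies of depth $M$ on at most $N$ objects, the optimum is

$$(2+o(1))\,\frac{\lambda}{M+\lambda^2/\ln M},\qquad \lambda=\min\left\{\ln\frac NM,\ \sqrt{M\ln M}\right\},$$

as $M$ and $N/M$ tend to infinity (Theorem 1). Thus $2/M$ can be beaten. The gain is at most logarithmic in the size of the data-set, and the gap saturates at $\sqrt{\ln M/M}$.

**Thin Shells:** If members must lie exactly on their shells, the optimum with unlimited data is $(1+o(1))\sqrt{2/M}$ (Theorem 2). The widest gaps therefore require members to lie inside their shells.

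**Balanced Hierarchies:** If every class above the leaves splits into $b$ equal parts, the optimum is exactly $2b/((b-1)M)$ (Theorem 3). Here no features improve on $2/M$ by more than a factor of two.

### 1.1 Related Works

The closest work is shell theory itself [1], which computes the gap that one generative process produces. Class means also underlie nearest class mean classifiers [2] and prototypical networks [3]. We know of no earlier determination of the best gap, over all features, for nested classes centered at their means.

A second line of work studies the geometry of hierarchical concepts. Park *et al.* [4] relate hierarchy to orthogonality and categories to simplices. Nguyen *et al.* [5] give sufficient conditions for separating subtrees by cones whose angles shrink geometrically, and the margin of a related construction is observed to degrade with depth [6]. These works analyze prescribed geometries. The example in our Theorem 3 is their familiar arrangement of orthogonal simplices.

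Retrieval theory asks related questions. Gokhale *et al.* [7] represent ancestry in any rooted tree in three dimensions, with free query vectors and no prescribed margin. Wang *et al.* [8] study margins and centroid queries when all small subsets must be retrieved. Average similarity to a cluster also appears in the clustering framework of Balcan *et al.* [9].

Finally, the core-set argument of Bădoiu *et al.* [10] shows that a minimum enclosing ball grows by order $\gamma^2$ when it absorbs a point lying $\gamma$ outside it. This idea gives the order of the upper bound in Theorem 2, because a thin shell around the mean bounds the minimum enclosing ball. It does not extend to general class means: Theorem 1 shows that the resulting $O(M^{-1/2})$ bound would be false.

## 2 Preliminaries

### 2.1 Mathematical Preliminaries

**Definition 1.**

- A *data-set* $X$ is a finite set of objects. A *feature map* assigns each object a unit vector $\mathbf x$ in a Euclidean space. Different objects may share a vector.
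- A *class* is a nonempty proper subset $C$ of $X$. Its mean is $\boldsymbol\mu_C$, and its variance is $v_C=1-\|\boldsymbol\mu_C\|^2$.
- The *gap* of $C$ is
$$\mathcal G(C)=\min_{\mathbf y\notin C}\|\mathbf y-\boldsymbol\mu_C\|^2-\max_{\mathbf x\in C}\|\mathbf x-\boldsymbol\mu_C\|^2 .$$
- $C$ is *thin* if all its members have squared distance $v_C$ from $\boldsymbol\mu_C$. In that case, $\mathcal G(C)$ is the gap of [1, Eq. (12)] for the nearest outsider.
- A *hierarchy* is a family of classes, any two of which are nested or disjoint. Its *depth* is the number of classes in its longest chain. Its gap is the smallest gap of its classes.
- $\Gamma(M,N)$ is the supremum of this gap over all hierarchies of depth at least $M$ on at most $N$ objects, and all feature maps. We write $N=\infty$ when the size is unrestricted.

We call $\langle\mathbf x,\boldsymbol\mu_C\rangle$ the *score* of $\mathbf x$ for $C$. As features are unit vectors,

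$$\mathcal G(C)=2\,(\text{lowest member score}-\text{highest outsider score}).\tag{1}$$

We write $z_+=\max\{z,0\}$.

### 2.2 The Gap in Shell Theory

Consider a line of generators with variances $v_0>v_1>\dots>v_M$. By [1, Theorem 3], the $n$th generator's shell has gap $2(v_{n-1}-v_n)$ to outsiders that share its parent. For unit vectors, $v_0\le1$ [1, Eq. (20)]. The $M$ gaps thus sum to at most $2$, and the smallest is at most $2/M$. This is our baseline. None of the proofs below depends on it.

## 3 The Widest Gap

**Theorem 1 (Depth Limit).** *Let $M\to\infty$ and $N/M\to\infty$, with $N=\infty$ allowed. Then*

$$\Gamma(M,N)=(2+o(1))\,\gamma_*,\qquad \gamma_*=\frac{\lambda}{M+\lambda^2/\ln M},\qquad \lambda=\min\left\{\ln\frac NM,\sqrt{M\ln M}\right\}.$$

*In particular, $\Gamma(M,\infty)=(1+o(1))\sqrt{\ln M/M}$.*

This section proves the upper bound, and Sec. 4 gives the matching example. Put $\Lambda=\ln(N/M)$ and $\kappa_*=2\gamma_*/\ln M$. Direct substitution gives

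$$\frac{\lambda}{2M}\le\gamma_*\le\sqrt{\frac{\ln M}{M}},\qquad \kappa_*\lambda\le1,\qquad \gamma_*M=\lambda\left(1-\frac{\kappa_*\lambda}2\right).\tag{2}$$

If $\lambda<\Lambda$, then $\kappa_*\lambda=1$. Hence, in all cases,

$$\gamma_*M=\int_0^\Lambda(1-\kappa_*z)_+\,dz.\tag{3}$$

### 3.1 Constraints along a Chain

Let $C_1\subsetneq\dots\subsetneq C_M$ be classes with gaps at least $2\gamma>0$. Denote their sizes by $W_n$ and their means by $\boldsymbol\mu_n$. Define

$$u_n=1-\max_{\mathbf y\notin C_n}\langle\mathbf y,\boldsymbol\mu_n\rangle\in[0,2].$$

By Eq. (1), every member of $C_n$ has score at least $1-u_n+\gamma$.

**Lemma 1.** *Let $m<n$ and $p=W_m/W_n$. Then*

$$\langle\boldsymbol\mu_m,\boldsymbol\mu_n\rangle\le1-(1-p)u_m,\qquad u_n\ge\gamma+\max\{p,1-p\}\,u_m .$$

*Proof.* Let $\boldsymbol\nu$ be the mean of $C_n\setminus C_m$. Then $\boldsymbol\mu_n=p\boldsymbol\mu_m+(1-p)\boldsymbol\nu$ and $\langle\boldsymbol\nu,\boldsymbol\mu_m\rangle\le1-u_m$. All means have norm at most one, so

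$$\langle\boldsymbol\mu_m,\boldsymbol\mu_n\rangle\le1-(1-p)u_m,\qquad\langle\boldsymbol\nu,\boldsymbol\mu_n\rangle\le1-pu_m .$$

Both left sides are averages of scores of members of $C_n$. Both are therefore at least $1-u_n+\gamma$. □

To measure the growth that remains above a class, let

$$\eta_n=1-\frac{W_{n-1}}{W_n},\qquad\tau_m=\sum_{n=m+1}^M\eta_n .$$

Since $1-\eta\le e^{-\eta}$ and $W_m\ge m$,

$$W_m/W_n\le e^{-(\tau_m-\tau_n)}\quad(m<n),\qquad\tau_m\le\ln(N/m).\tag{4}$$

Each $\eta_n$ is less than one. Thus, if $\tau_m\ge\beta>0$, some $n>m$ satisfies $\beta\le\tau_m-\tau_n<\beta+1$. We call the move from $m$ to such an $n$ a *$\beta$-jump*.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is a $Y$, depending only on $\epsilon$, such that $\tau_m\ge Y$ implies $u_m\le1+\epsilon$.*

*Proof.* Take $\beta=\ln(8/\epsilon)$, an integer $R>2/\epsilon$, and $Y=R(\beta+1)$. Suppose $\tau_m\ge Y$ and $u_m>1+\epsilon$. Starting at $m$, make $R$ successive $\beta$-jumps.

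By Eq. (4), any two of the $R+1$ visited classes have size ratio at most $\epsilon/8$. By Lemma 1, each has $u\ge(1-\epsilon/8)(1+\epsilon)$. By Lemma 1 again, any two of their means have inner product at most

$$1-(1-\epsilon/8)^2(1+\epsilon)\le-\epsilon/2 .$$

The sum of these means then has squared norm at most $(R+1)(1-R\epsilon/2)<0$, which is impossible. □

### 3.2 Counting the Levels

*Proof of the upper bound in Theorem 1.* Fix $0<\epsilon\le1/20$. Suppose that, for arbitrarily large $M$, a chain as above exists with $\gamma=(1+10\epsilon)\gamma_*$. By Eq. (2), we may assume $\gamma\le\epsilon$. Put

$$\beta=\ln\frac2{\epsilon\gamma},\qquad\kappa=\frac{(1-\epsilon)\gamma}{\beta+1}.$$

For a $\beta$-jump from $m$ to $n$, Lemma 1 gives

$$u_n\ge\gamma+u_m-2e^{-\beta}=u_m+(1-\epsilon)\gamma .$$

If $\tau_m\ge Y$, we can make $\lfloor(\tau_m-Y)/(\beta+1)\rfloor$ such jumps and end at an index to which Lemma 2 still applies. Hence $u_m\le U(\tau_m)$ for every $m$, where

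$$U(z)=\begin{cases}2,&z<Y,\\ (1+2\epsilon-\kappa(z-Y))_+,&z\ge Y.\end{cases}$$

Now apply Lemma 1 to consecutive classes, with $p=1-\eta_n$. As $U$ is non-increasing,

$$\gamma\le u_n-u_{n-1}+\eta_nu_{n-1}\le u_n-u_{n-1}+\int_{\tau_n}^{\tau_{n-1}}U(z)\,dz .$$

Sum over $n>\lceil\epsilon M\rceil$. By Eq. (4), $\tau_{\lceil\epsilon M\rceil}\le\Lambda+\ln(1/\epsilon)$. Therefore

$$(M-\lceil\epsilon M\rceil)\gamma\le2+2Y+2\ln\frac1\epsilon+I,\qquad I=\int_0^\Lambda(1+2\epsilon-\kappa z)_+\,dz.\tag{5}$$

For large $M$, we have $I\le(1+3\epsilon)\gamma_*M$. There are two cases.

- If $\lambda\le\sqrt M$, then $\Lambda=\lambda\le(1+1/\ln M)\gamma_*M$, and $I\le(1+2\epsilon)\Lambda$.
- If $\lambda>\sqrt M$, then $\gamma\ge1/(2\sqrt M)$, so $\beta+1\le(\frac12+o(1))\ln M$. Thus $\kappa\ge(1+2\epsilon)\kappa_*$ for large $M$, and Eq. (3) gives $I\le(1+2\epsilon)\gamma_*M$.

Divide Eq. (5) by $\gamma_*M\ge\lambda/2$, which tends to infinity. In the limit, $(1-\epsilon)(1+10\epsilon)\le1+3\epsilon$. This is false, and $\epsilon$ was arbitrary. □

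## 4 Features that Attain the Limit

We arrange the objects in a sequence of *layers*, each with one feature vector. The classes are the layers and the proper *prefixes*, a prefix being a union of initial layers. This is a binary hierarchy in which each split removes one layer. Consecutive layers are grouped into *epochs*.

### 4.1 Two Building Blocks

The first block orders the layers within an epoch, while giving all of them the same first coordinate.

**Lemma 3.** *Let $0<\epsilon\le1$. Let $w_0,\dots,w_r>0$ have sum $w$, with $w_0\ge\epsilon w$. There are vectors $\mathbf a_p=(1,b_p)$ with $|b_p|\le2/\epsilon$, whose partial sums $\mathbf s_q=\sum_{p\le q}w_p\mathbf a_p$ satisfy*

$$\langle\mathbf a_p,\mathbf s_q\rangle\le0\quad(p>q),\qquad\langle\mathbf a_p,\mathbf s_q\rangle\ge w_q/2\quad(p\le q).$$

*Proof.* Take the upper half of the circle of radius $2w$ about the origin. Let $\mathbf s_q$ be its point with first coordinate $w_0+\dots+w_q$. Set $\mathbf a_0=\mathbf s_0/w_0$ and $\mathbf a_p=(\mathbf s_p-\mathbf s_{p-1})/w_p$.

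We have $0<b_0\le2/\epsilon$, so $\langle\mathbf a_0,\mathbf s_q\rangle\ge w_0+\dots+w_q$. This settles $p=0$.

The arc has slope in $[-1,0]$ over $[0,w]$. Thus, for $p,p'\ge1$, we have $b_p\in[-1,0]$ and $\langle\mathbf a_p,\mathbf a_{p'}\rangle\ge1$. As $\|\mathbf s_p\|=\|\mathbf s_{p-1}\|$,

$$\langle\mathbf a_p,\mathbf s_p\rangle=-\langle\mathbf a_p,\mathbf s_{p-1}\rangle=w_p\|\mathbf a_p\|^2/2\ge w_p/2 .$$

Passing from $q-1$ to $q$ raises $\langle\mathbf a_p,\mathbf s_q\rangle$ by at least $w_q$. Both inequalities follow. □

The second block makes scores drift slowly from one epoch to the next.

**Lemma 4.** *Let $A,J$ be positive integers and let $0<\delta A^2\le\alpha^2$. For $0\le i,j\le J$, define*

$$t_j=\delta(J-j),\qquad D_{ij}=t_{\max\{i,j\}}+\delta\min\{|i-j|,A\}.$$

*There are vectors $\mathbf d_0,\dots,\mathbf d_J$ with Gram matrix $\alpha^2\mathrm{Id}+D$. Moreover, for $h\le j$,*

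$$D_{ih}\le t_j+\delta(j-h)\quad(i\ge j),\qquad D_{ih}\ge t_j+\delta\min\{j-i,A\}\quad(i\le j).\tag{6}$$

*Proof.* Let $\mathbf 1_s$ be the indicator vector of $\{0,\dots,s\}$. Then

$$D=\delta\sum_{s<J}\mathbf 1_s\mathbf 1_s^T+\delta A\,\mathbf 1_J\mathbf 1_J^T-B,\qquad B_{ij}=\delta(A-|i-j|)_+ .$$

The symmetric nonnegative matrix $B$ has row sums at most $\delta A^2$, so its operator norm is at most $\alpha^2$. Hence $\alpha^2\mathrm{Id}+D$ is positive semidefinite.

If $i\ge j$, then $D_{ih}\le t_i+\delta(i-h)=t_j+\delta(j-h)$. If $i\le j$, then

$$(D_{ih}-t_j)/\delta=j-\max\{i,h\}+\min\{|i-h|,A\}\ge\min\{j-\min\{i,h\},A\}\ge\min\{j-i,A\}.\qquad\square$$

### 4.2 The Hierarchy

We now prove the lower bound in Theorem 1. Fix $0<\epsilon\le1/20$ and set

$$\gamma=(1-10\epsilon)\gamma_*,\quad\alpha=\epsilon^2,\quad A=\left\lceil\frac{(1-\epsilon)\ln M}{2\epsilon}\right\rceil,\quad J=\left\lfloor\frac{(1-\epsilon)\lambda}\epsilon\right\rfloor,\quad\delta=\frac\gamma A .$$

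All estimates below hold for sufficiently large $M$, uniformly over the epochs. By Eq. (2), $\delta A^2=\gamma A\to0$, so Lemma 4 applies. Also,

$$t_0=\gamma J/A\le(1-10\epsilon)\kappa_*\lambda\le1-10\epsilon .$$

Thus $\sigma_j=1-\epsilon-t_j$ lies in $[\epsilon,1]$.

**Epochs:** Epoch $0$ is a single layer of $E_0=N_0=\lceil1/(\epsilon\gamma)\rceil$ objects. For $1\le j\le J$, epoch $j$ has $E_j=\lfloor\epsilon N_{j-1}\rfloor$ objects, and $N_j=N_{j-1}+E_j$. Since $\epsilon N_0\to\infty$,

$$1+\epsilon/2\le N_j/N_{j-1}\le1+\epsilon,\qquad E_j\ge\epsilon N_j/3.\tag{7}$$

The last inequality also holds for $j=0$.

**Layers:** Epoch $j\ge1$ contains $L_j$ *light* layers of $\ell_j$ objects each, where

$$\ell_j=\lceil\gamma N_j/\sigma_j\rceil,\qquad L_j=\lfloor(1-3\epsilon)E_j/\ell_j\rfloor .$$

Its remaining objects are divided as evenly as possible into two *heavy* layers, one placed first in the epoch and one last.

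Since $\gamma N_j/\sigma_j\ge1/\epsilon$, we have $\ell_j\le(1+\epsilon)\gamma N_j/\sigma_j$. Hence

$$\frac{E_j}{\ell_j}\ge(1-o(1))\frac{\epsilon\sigma_j}{(1+\epsilon)^2\gamma}\to\infty,\qquad L_j\ge(1-6\epsilon)\frac{\epsilon\sigma_j}\gamma.\tag{8}$$

Each heavy layer has at least $\epsilon E_j\ge\ell_j$ objects.

**Size:** By Eq. (2), $N_0\le8M/(\epsilon\lambda)\le M$. The number of objects is therefore $N_J\le Me^{\epsilon J}\le Me^\lambda\le N$.

**Depth:** The average of $t_1,\dots,t_J$ is at most $t_0/2$. By Eq. (2), $1-t_0/2\ge\gamma_*M/\lambda\ge1/2$. Also, $\epsilon J\ge(1-2\epsilon)\lambda$. By Eq. (8), the number of proper prefixes is at least

$$\sum_{j=1}^JL_j\ge(1-6\epsilon)\frac{\epsilon J}\gamma\left(1-\epsilon-\frac{t_0}2\right)\ge(1-6\epsilon)(1-2\epsilon)^2\frac{\gamma_*M}\gamma\ge M .$$

### 4.3 The Features and Their Gap

Apply Lemma 3 to the layer sizes $w_{i,p}$ of each epoch $i\ge1$, obtaining $\mathbf a_{i,p}=(1,b_{i,p})$. For epoch $0$, take $\mathbf a_{0,0}=(1,0)$. Layer $p$ of epoch $i$ receives the vector

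$$\mathbf x_{i,p}=\mathbf d_i+\alpha b_{i,p}\,\mathbf g_i+\rho_{i,p}\,\mathbf e_{i,p}.$$

Here the $\mathbf g_i$ and $\mathbf e_{i,p}$ are orthonormal, and orthogonal to all the $\mathbf d_j$. We obtain a unit vector by choosing

$$\rho_{i,p}^2=1-t_i-\alpha^2(1+b_{i,p}^2)\ge1-t_i-\epsilon^4-4\epsilon^2\ge\sigma_i .$$

Only one layer has a component along $\mathbf e_{i,p}$. Thus each layer, viewed as a class, has gap at least $\rho_{i,p}^2\ge\epsilon\ge2\gamma$.

Now let $C$ be a proper prefix that ends in epoch $j$. Let $\omega_h$ be the fraction of $C$ that lies in epoch $h$. Let $\mathbf s_i(C)$ be the sum of $w_{i,p}\mathbf a_{i,p}$ over the layers of epoch $i$ contained in $C$. Expanding the inner product gives

$$\langle\mathbf x_{i,p},\boldsymbol\mu_C\rangle=\underbrace{\sum_{h\le j}\omega_hD_{ih}}_{\text{drift}}+\underbrace{\frac{\alpha^2\langle\mathbf a_{i,p},\mathbf s_i(C)\rangle}{|C|}}_{\text{arc}}+\underbrace{\frac{w_{i,p}\,\rho_{i,p}^2}{|C|}\,\mathbb 1[\text{layer}\subseteq C]}_{\text{self}}.\tag{9}$$

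**Outsiders:** Here $i\ge j$. The self term is zero. The arc term is zero if $i>j$, and is non-positive by Lemma 3 if $i=j$. By Eq. (7),

$$\sum_{h\le j}\omega_h(j-h)=\sum_{s=1}^j\frac{N_{j-s}}{|C|}\le\sum_{s\ge0}(1+\epsilon/2)^{-s}=1+\frac2\epsilon .$$

By Eq. (6), the score is at most $t_j+\delta(1+2/\epsilon)$. As $A\to\infty$, this is at most $t_j+\epsilon\gamma$.

**Members:** Here $i\le j$. The drift term is at least $t_j$, and the other two terms are nonnegative. One of the three always supplies a further $\gamma$.

- *Recent members, $i=j$.* If $j\ge1$, the self term is at least $\ell_j\sigma_j/N_j\ge\gamma$. If $j=0$, it is at least $\sigma_0\ge\gamma$.
- *Intermediate members, $0<j-i<A$.* All of epoch $i$ lies in $C$, and its last layer has at least $\epsilon E_i$ objects. By Lemma 3 (or directly, if $i=0$) and Eq. (7), the arc term is at least
$$\frac{\alpha^2\epsilon E_i}{2N_j}\ge\frac{\epsilon^6}6e^{-\epsilon(A-1)}\ge\frac{\epsilon^6}6M^{-(1-\epsilon)/2}\ge\sqrt{\frac{\ln M}M}\ge\gamma .$$
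- *Old members, $j-i\ge A$.* By Eq. (6), the drift term is at least $t_j+\delta A=t_j+\gamma$.

By Eq. (1), every class has gap at least $2(1-\epsilon)(1-10\epsilon)\gamma_*$. As $\epsilon$ was arbitrary, this completes the proof of Theorem 1. □

### 4.4 An Intuitive Reading of the Limit

The following picture is not needed for the proof, but it explains the constant.

A layer that joins a class pulls the mean toward itself. If it forms a fraction $\eta$ of the class and has variance $u$ in a direction of its own, its score rises by $\eta u$. Layers with $\eta=\gamma/u$ can thus create their own gap. About $u/\gamma$ of them fit into each unit increase of $\ln|C|$. Shell theory's gap formula has no such term.

This advantage fades as the class grows. Old members must eventually be retained by lowering the threshold, which raises $u$. The heavy layers postpone that cost. They give an entire epoch an advantage of constant size, which stays above $\gamma$ while $\ln|C|$ increases by about $\ln(1/\gamma)$. During that time, $u$ needs to rise by only $\gamma$. As $u$ runs from $0$ to $1$, the number of levels is

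$$M\approx\int_0^1\frac u\gamma\cdot\frac{\ln(1/\gamma)}\gamma\,du=\frac{\ln(1/\gamma)}{2\gamma^2}.$$

Solving gives $2\gamma\approx\sqrt{\ln M/M}$.

## 5 Thin Shells and Balanced Hierarchies

The example above places many members well inside their shells, and its splits are very uneven. Both properties are necessary.

### 5.1 Thin Shells

Let $\Gamma_{\rm thin}(M)$ be defined like $\Gamma(M,\infty)$, with every class required to be thin.

**Theorem 2 (Thin Shells).** *Let $\zeta_1=2$ and $\zeta_n=\zeta_{n-1}+1/\zeta_{n-1}$. For $M\ge2$,*

$$\frac2{\zeta_M-1}\le\Gamma_{\rm thin}(M)\le\frac2{\zeta_M-2}.$$

*In particular, $\Gamma_{\rm thin}(M)=(1+o(1))\sqrt{2/M}$.*

The proof is in Appendix A.

### 5.2 Balanced Hierarchies

View a hierarchy as a tree with root $X$, and suppose that every internal node $P$ is partitioned by its children. Let $p_1(P),p_2(P),\dots$ be their relative sizes. The total Gini impurity of the tree is

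$$H=\sum_{P\text{ internal}}\frac{|P|}{|X|}\Big(1-\sum_ip_i(P)^2\Big).$$

**Theorem 3 (Impurity Bound).** *Under every feature map, such a hierarchy has gap at most $2/H$. For the complete $b$-ary hierarchy of depth $M$ with equal leaves and $b\ge2$, the best gap is exactly $2b/((b-1)M)$.*

*Proof.* Suppose the gap is $2\gamma>0$. Let $P$ have children $C_i$ with means $\boldsymbol\mu_i$ and relative sizes $p_i$. The average member score for $C_i$ is $\|\boldsymbol\mu_i\|^2$, so every outsider scores at most $\|\boldsymbol\mu_i\|^2-\gamma$. Hence

$$\langle\boldsymbol\mu_P,\boldsymbol\mu_i\rangle\le\|\boldsymbol\mu_i\|^2-(1-p_i)\gamma .$$

Averaging with weights $p_i$ gives

$$v_P-\sum_ip_iv_{C_i}\ge\gamma\Big(1-\sum_ip_i^2\Big).$$

Multiply by $|P|/|X|$ and sum over $P$. The left side telescopes to at most $v_X\le1$, so $\gamma H\le1$.

The complete $b$-ary hierarchy has $H=M(1-1/b)$. To attain the bound, take $M$ orthogonal subspaces. In each, choose $b$ unit vectors with pairwise inner products $-1/(b-1)$. Represent a leaf by $M^{-1/2}$ times the sum of the $M$ vectors selected by its path. For a class at level $n$, members score $n/M$. An outsider differs in at least one of the first $n$ choices, so it scores at most $n/M-b/((b-1)M)$. Eq. (1) gives the claim. □

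## 6 General Discussion

### 6.1 Normalization and Other Similarities

A normalization that is shared by all classes and outputs unit vectors is itself a feature map. Theorems 1–3 therefore cover shell-normalization [1, Sec. 4] with any shared normalization vector. The order of the limit does not even depend on Euclidean geometry.

**Corollary 1.** *Let $K:X\times X\to[-1,1]$ be symmetric. Score an object for $C$ by its average $K$-similarity to all members of $C$, and define the gap by Eq. (1). In the regime of Theorem 1, a hierarchy of depth at least $M$ on at most $N$ objects has gap at most $(4+o(1))\gamma_*$. The same bound holds for the gap of Definition 1 when features lie anywhere in the unit ball.*

The proof is in Appendix B.

### 6.2 Moving the Center

The limit is caused by centering shells at class means. The standard dyadic encoding of prefixes, used for example in private counting [11], shows this.

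Take $M+1$ layers and let $h=\lceil\log_2(M+1)\rceil+1$. Give each dyadic interval of indices its own coordinate. Represent a layer by putting $h^{-1/2}$ on the $h$ intervals that contain it. For the center of a prefix, put $h^{-1/2}$ on at most $h$ intervals that partition it. Members then have inner product $1/h$ with the center, and outsiders have inner product $0$. Free centers in the unit ball thus give a chain the gap $2/h$, which decays only logarithmically with depth.

### 6.3 Limitations

First, Theorem 1 optimizes over hierarchies as well as features. Its upper bound applies to every hierarchy, but it does not identify the best gap of each given one.

Second, Theorem 1 is asymptotic. Its example is a mathematical witness, which we do not propose as a model of natural images.

Third, the example uses one dimension per layer and two per epoch. We have not determined the smallest dimension that suffices.

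Fourth, all classes share one feature map. Systems that normalize separately for each class are not covered.

## 7 Conclusion

For shared unit-vector features and shells centered at class means, the room for improving shell theory's gap of $2/M$ is now known. Complete hierarchies with equal leaves allow at most a factor of two. Unbalanced hierarchies allow, asymptotically, $\sqrt{2/M}$ with thin shells and $\sqrt{\ln M/M}$ without that restriction. No such feature map can do better, in any dimension.

## Appendix A: Proof of Theorem 2 in Sec. 5.1

**Proving the upper bound:** Take a chain of thin classes with gaps at least $2\gamma>0$, in the notation of Sec. 3.1. Write $v_n=v_{C_n}$. Every member of $C_n$ scores exactly $1-v_n$, and every outsider scores at most $1-v_n-\gamma$.

Fix $n\ge2$. Put $v=v_{n-1}$ and $\eta=\eta_n$, and let $\boldsymbol\nu$ be the mean of $C_n\setminus C_{n-1}$. Then

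$$\begin{aligned}1-v_n&=\langle\boldsymbol\mu_{n-1},\boldsymbol\mu_n\rangle\le(1-\eta)(1-v)+\eta(1-v-\gamma),\\ 1-v_n&=\langle\boldsymbol\nu,\boldsymbol\mu_n\rangle\le(1-\eta)(1-v-\gamma)+\eta .\end{aligned}$$

These say that $v_n-v\ge\eta\gamma$ and $v_n-v\ge\gamma-\eta(v+\gamma)$. Multiply the first by $v+\gamma$ and the second by $\gamma$, and add:

$$(v+2\gamma)(v_n-v)\ge\gamma^2 .$$

Thus $z_n=2+v_n/\gamma$ satisfies $z_1\ge2$ and $z_n\ge z_{n-1}+1/z_{n-1}$. The map $z\mapsto z+1/z$ is increasing for $z\ge1$, so $z_M\ge\zeta_M$. As $v_M\le1$, we get $\gamma\le1/(\zeta_M-2)$.

**Proving the lower bound:** Take $M+1$ layers, and let $C_n$ be the union of the first $n$. The $\zeta_n$ are rational, so we can choose integer layer sizes with $\eta_n=1/\zeta_{n-1}$ for $2\le n\le M$. Set

$$\gamma=\frac1{\zeta_M-1},\qquad c_n=1-\gamma(\zeta_{n-1}-1).$$

Then $1>c_2>\dots>c_{M+1}=0$. Give the layers unit vectors with $\langle\mathbf x_i,\mathbf x_n\rangle=c_n$ for $i<n$. Such vectors exist. Their Gram matrix is a nonnegative diagonal matrix plus the sum, over $2\le n\le M$, of $c_n-c_{n+1}$ times the all-ones block on the first $n$ indices.

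We claim that all members of $C_n$ score $c_{n+1}+\gamma$. For $n=1$, this value is $1$, as required. For $n\ge2$, note that $c_n-c_{n+1}=\eta_n\gamma$. By induction, a member of $C_{n-1}$ scores

$$(1-\eta_n)(c_n+\gamma)+\eta_nc_n=c_{n+1}+\gamma .$$

A member of the new layer scores

$$(1-\eta_n)c_n+\eta_n=c_n+\eta_n\gamma(\zeta_{n-1}-1)=c_{n+1}+\gamma .$$

Thus $C_n$ is thin. Outsiders score at most $c_{n+1}$, so its gap is at least $2\gamma$.

**Asymptotics:** We have $\zeta_n^2=\zeta_{n-1}^2+2+\zeta_{n-1}^{-2}$. This gives $\zeta_n^2\ge2n+2$, and then $\zeta_M^2=2M+O(\ln M)$. □

## Appendix B: Proof of Corollary 1 in Sec. 6.1

Read the inner product of the means of two sets as the average of $K$ over their product. The proof of Lemma 1 uses only bilinearity, symmetry and $K\le1$, so it still holds. Since $|K|\le1$, we still have $u_n\in[0,2]$.

Repeat Sec. 3.2 with $\gamma=2(1+10\epsilon)\gamma_*$. Replace Lemma 2 by the bound $u_n\le2$, and take $Y=0$. The jumps now give $u_m\le(2+4\epsilon-\kappa\tau_m)_+$. Eq. (5) becomes

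$$(M-\lceil\epsilon M\rceil)\gamma\le2+3\ln\frac1\epsilon+2\int_0^\Lambda\Big(1+2\epsilon-\frac\kappa2z\Big)_+dz .$$

The same two cases, with $\kappa/2$ in place of $\kappa$, bound the integral by $(1+3\epsilon)\gamma_*M$. Dividing by $2\gamma_*M$ gives the same contradiction.

For features in the unit ball, take $K(\mathbf x,\mathbf y)=1-\|\mathbf x-\mathbf y\|^2/2\in[-1,1]$. Its average over $\mathbf y\in C$ is $-\|\mathbf x-\boldsymbol\mu_C\|^2/2$ plus a term independent of $\mathbf x$. The two definitions of the gap therefore agree. □
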